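# Certainty equivalence control with forcing: how many control laws must be forced?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The forcing scheme of Agrawal and Teneketzis controls an unknown irreducible Markov chain with *learning loss* $O((\log n)^{1+\delta})$ while judging stationary control laws by their rewards alone. With $d$ states and $k$ controls it forces all $k^d$ laws. We ask how many are needed. If the list of forced laws is fixed *a priori*, then $k^{d-1}$ laws are needed even for a loss of $o(n)$. If $\rho$ successive lists are allowed, $k^{\lfloor (d-1)/\rho\rfloor}$ laws are needed. We then construct a scheme that revises its list *on-line*, has loss $O((\log n)^{1+\delta})$, and over the whole infinite horizon uses $O(d^4k^2\log k)$ laws in expectation. This number is uniform over all irreducible chains: it involves neither a mixing time nor a gap between laws.

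**Keywords:** Stochastic adaptive control; forcing; learning loss; controlled Markov chains; policy search; Condorcet winning sets.

## 1. Introduction

There are two ways of learning to control an unknown Markov chain. One may observe its transitions, estimate a model, and optimize within the model. Or one may treat each stationary control law as a sealed controller, run it for a while, and note what it earns. Agrawal and Teneketzis [1] took the second route. At instances chosen *a priori*, their scheme *forces* every stationary law for one recurrence cycle. In between, it applies the law whose forced cycles have paid best. Its *learning loss* is $O((\log n)^{1+\delta})$, and it never identifies the chain. However, a chain with $d$ states and $k$ controls has $k^d$ stationary laws, and every one of them is forced infinitely often.

Schemes with logarithmic loss have been constructed in [2,5,9,16]. All of them read the state transitions, and then the $k$ constant laws already reveal the whole model. Recently Zhuo, Gupta and Nagarajan [19] studied episodic problems in which only the total reward of a policy is seen. They obtain regret $\tilde O(\sqrt n)$ with a factor exponential in the horizon. They also show that such a factor is unavoidable in their model, which has no irreducibility assumption.

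A related literature counts the laws that must be evaluated when evaluation is exact. The best published bounds known to us that are free of the transition probabilities are subexponential, and come from randomized pivoting [11,13]. Foniok et al. [7] showed that such algebraically defined problems have few combinatorial types, and Weber and Widmer [18] suggested exploiting this. A bound for exact evaluations, however good, leaves two difficulties in adaptive control. First, samples can never confirm that two laws are equally good. Second, a state that is rarely entered and slow to be left may overturn a comparison after an arbitrarily long time. Each revised comparison may send a search through a fresh set of laws.

This leads to the question of the present paper: how many laws must be forced by a scheme that sees only rewards? The answer depends on whether the laws are chosen *a priori* or *on-line*. In Section 2 we show that a list fixed in advance must contain at least a fraction $1/k$ of all laws, and that any fixed number of revisions leaves the requirement exponential. In Section 3 we overcome the two difficulties above and show that polynomially many laws, chosen *on-line*, suffice for every irreducible chain.

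## 2. Forcing with lists fixed a priori

Consider a controlled Markov chain with state space $\mathcal X=\{1,\dots,d\}$ and a control set $\mathcal U$ of size $k$, where $d,k\ge2$. The unknown parameter $\theta$ consists of the transition probabilities $P(x,y;u)$ and the one-step rewards $r(x,u)\in[0,1]$. Let $\mathscr G$ be the set of laws $g:\mathcal X\to\mathcal U$. Let $\Theta$ be the set of all $\theta$ for which the transition matrix $P^g$ is irreducible for every $g\in\mathscr G$. Omitting one entry of each probability vector, we regard $\Theta$ as a subset of $\mathbb R^D$, where

$$D:=d^2k. \tag{2.1}$$

Write $\pi^g$ for the stationary distribution under $g$, and $\mu^g$ for the average reward. A law is *optimal* if $\mu^g=\mu^*:=\max_{g'}\mu^{g'}$. Two laws are *neighbours* if they differ at exactly one state. The *loss* is

$$L_n(\theta):=n\mu^*-\mathrm E_\theta\sum_{t=0}^{n-1}r(X_t,U_t). \tag{2.2}$$

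Let the chain start in state $d$, and let $0=\tau_0<\tau_1<\cdots$ be its visits to that state. As in [1], a single law $G_m$ is used throughout *cycle* $m$, that is, from time $\tau_m$ to $\tau_{m+1}-1$. The *record* of a cycle is the finite sequence of rewards collected in it. In particular, the record gives the length of the cycle.

A *forcing scheme* acts as follows at the beginning of cycle $m$.

1. It may issue a new *list*, which is a nonempty subset of $\mathscr G$. It must do so if $m=0$.
2. It declares the cycle forced or unforced.
3. It chooses $G_m$. If the cycle is forced, $G_m$ must belong to the latest list.

These decisions are functions of $m$, of a random seed, and of the records of earlier forced cycles. Let $K$ be the number of lists ever issued, and let $M$ be the number of distinct laws that appear in them. The scheme of [1] has $K=1$ and $M=k^d$.

We need two standard facts. Let $\mathscr T^g$ be the mean length of a cycle under $g$, and put $c(g):=(\mu^*-\mu^g)\mathscr T^g$.

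**Lemma 2.1.** *Let $\theta\in\Theta$. Every law that is not optimal has a neighbour with strictly larger average reward. Moreover, for every forcing scheme,*

$$L_n(\theta)=\mathrm E_\theta\sum_{m\ge0}1(\tau_m<n)\,c(G_m)+O(1). \tag{2.3}$$

**Proof.** Given $g$, solve Poisson's equation to find $h$ such that

$$A(x,u):=r(x,u)+\sum_yP(x,y;u)h(y)-h(x)-\mu^g$$

vanishes whenever $u=g(x)$. For every law $g'$,

$$\mu^{g'}-\mu^g=\sum_x\pi^{g'}(x)A(x,g'(x)). \tag{2.4}$$

If $g$ is not optimal, then $A(x,u)>0$ for some pair $(x,u)$. Stationary probabilities are positive, so by (2.4) changing $g(x)$ to $u$ strictly increases the average reward.

Now take $g$ optimal. Telescoping gives $L_n=-\mathrm E_\theta\sum_{t<n}A(X_t,U_t)+O(1)$. Extending the sum to the end of the current cycle changes its mean by $O(1)$. By (2.4), the sum of $-A$ over a cycle with law $g'$ has mean $c(g')$. This proves (2.3). $\square$

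### 2.1. The lower bound

We use a noisy form of the combination lock [14]. The list-by-list argument is of the kind familiar from lower bounds in parallel optimization (cf. [15]).

For $\gamma=(\gamma_1,\dots,\gamma_{d-1})\in\mathcal U^{d-1}$ and $\sigma\in\{+1,-1\}$, define the *lock* $\theta(\gamma,\sigma)$ as follows. The reward is $r(x,u)=1(x=d)$. Put $\beta:=1-1/d$. With probability $1-\beta$ the next state is drawn uniformly from $\mathcal X$. Otherwise the chain moves from $x$ to $x+1$ with probability $a(x,u)$, and to state $1$ with probability $1-a(x,u)$, where

$$a(x,u):=\begin{cases}\tfrac12\big(1+\sigma 1(u=\gamma_1)\big),&x=1,\\ 1(u=\gamma_x),&1<x<d,\\ 0,&x=d.\end{cases} \tag{2.5}$$

All locks have the same reward function, and all their transition probabilities are at least $1/d^2$. They therefore satisfy the assumptions of [1].

**Theorem 2.1.** *Consider a forcing scheme with $\mathrm E_\theta M\le\bar M$ for every lock $\theta$.*

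(a) *Suppose that it issues at most $\rho$ lists, where $1\le\rho\le d-1$, and put $q:=\lfloor(d-1)/\rho\rfloor$. Then for some lock $\theta$,*

$$\limsup_{n\to\infty}\frac{L_n(\theta)}n\ge\frac{1-\bar Mk^{-q}}{9d^3}. \tag{2.6}$$

*Consequently, a loss of $o(n)$ for all locks requires $\bar M\ge k^q$. For a single list it requires $\bar M\ge k^{d-1}$.*

(b) *With any number of lists, a loss of $o(n)$ for all locks requires $\bar M\ge(d-1)(k-1)/2$.*

**Proof.** Define the *depth* of $g$ as the largest $\ell\in\{0,\dots,d-1\}$ such that $g(x)=\gamma_x$ for $d-\ell\le x\le d-1$.

We first find what a record reveals. If $\ell\le d-3$, put $z:=d-1-\ell\ge2$. Then $a(z,g(z))=0$, so the set $\{1,\dots,z\}$ can be left only by a uniform draw. Collapsing this set to a point gives a Markov chain that depends only on $\ell$. If $\ell=d-2$, the matrix $P^g$ is itself the same for all $g,\gamma,\sigma$. Hence for $\ell\le d-2$ the distribution of the record depends only on $\ell$. For $\ell=d-1$ it depends only on $\sigma$.

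Next we compute $\mu^g=\pi^g(d)$. The stationary equations are

$$\pi^g(x+1)=(1-\beta)/d+\beta\,a(x,g(x))\,\pi^g(x),\qquad 1\le x<d.$$

Put $S:=\beta+\dots+\beta^{d-1}$ and $a:=a(1,g(1))$. Solving the equations and normalizing gives

$$d\mu^g=\begin{cases}1-\beta^{\ell+1},&\ell\le d-3,\\[2pt] 1-\beta^{d-1}\dfrac{1-a}{1+aS},&\ell\ge d-2.\end{cases} \tag{2.7}$$

Here $a=\frac12$ at depth $d-2$, and $a=(1+\sigma)/2$ at depth $d-1$. Thus the optimal laws are those of depth $d-1$ if $\sigma=+1$, and those of depth $d-2$ if $\sigma=-1$. No law is optimal for both signs. Since $\mathscr T^g=1/\mu^g\ge d$, every law that is not optimal has

$$c(g)\ge\frac{\beta^{d-1}}{2+S}\ge\frac1{e(d+1)}. \tag{2.8}$$

Now draw $\gamma$ and $\sigma$ uniformly and independently. Independently of them, let $\omega$ consist of the seed and of an i.i.d. sequence from each of the $d+1$ record distributions found above. Each forced cycle takes its record from the next unused entry of the appropriate sequence. The lists and the laws $G_m$ thereby become functions of $(\omega,\gamma,\sigma)$, with the correct distribution under each lock.

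Let $E$ be the event that no law of depth $d-1$ is ever forced. This event does not depend on $\sigma$, and on it neither does the sequence $\{G_m\}$. By (2.8),

$$\mathrm E\,c(G_m)\ge\frac{\mathrm P(E)}{2e(d+1)}\quad\text{for every }m.$$

Each step leads to state $d$ with conditional probability at least $1/d^2$. Hence the first $\lfloor0.95\,n/d^2\rfloor$ cycles begin before time $n$ with probability tending to one. Average (2.3) over the finitely many locks and use $d+1\le3d/2$. It follows that for some lock

$$\limsup_{n\to\infty}L_n(\theta)/n\ge\mathrm P(E)/(9d^3). \tag{2.9}$$

(a) Call the $t$-th list *lucky* if it is issued and contains a law of depth at least $tq$. Let $E_t$ be the event that none of the first $t-1$ lists is lucky. Let $H_t$ be the set of laws that appear for the first time in list $t$, with $H_t=\emptyset$ if there is no such list.

On $E_t$, every law forced before list $t$ is issued has depth less than $(t-1)q$. Such depths are determined by the last $(t-1)q$ letters of $\gamma$, and so is the luck of the first $t-1$ lists. By induction over the cycles, $E_t$ and, on $E_t$, the set $H_t$ are determined by $\omega$ and these letters.

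On $E_t$, list $t$ can be lucky only if a law of $H_t$ matches the next $q$ letters, which are independent and uniform. Therefore

$$\mathrm P(\text{some list is lucky})\le k^{-q}\sum_{t=1}^{\rho}\mathrm E\big[1(E_t)|H_t|\big]\le\bar Mk^{-q}.$$

If no list is lucky then $E$ occurs, because $\rho q\le d-1$. Now (2.9) gives (2.6).

(b) By (2.9) we have $\mathrm P(E)=0$. Fix $x<d$. Consider the fictitious run in which every forced law agreeing with $\gamma$ on $x+1,\dots,d-1$ is answered as if its depth were exactly $d-1-x$. Enumerate the values $g(x)$ of these laws in order of first appearance.

The enumeration is independent of $\gamma_x$, and the real run follows the fictitious one until $\gamma_x$ appears. Since $\mathrm P(E)=0$, it appears almost surely. Its position is therefore uniform on $\{1,\dots,k\}$. Each of its predecessors comes from a different forced law of depth exactly $d-1-x$, so the expected number of such laws is at least $(k-1)/2$. Summing over $x$ proves (b). $\square$

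The records of unforced cycles cannot rescue a short fixed list. Suppose that the list has fewer than $k^{d-1}$ laws, and choose $\gamma$ so that none of them has depth $d-1$. Allow the scheme to use all records, and suppose that under $\theta(\gamma,-1)$ its unforced laws are eventually optimal almost surely. Then for some $m$, with positive probability, no law of depth $d-1$ is used after cycle $m$. On this event the likelihood ratio between the two signs involves only the first $m+1$ records, and it is positive. The event thus has positive probability under $\theta(\gamma,+1)$, where it causes linear loss.

## 3. Forcing with lists revised on-line

The average reward cannot be estimated at a rate that is uniform over $\Theta$, but discounted rewards can. For $0<s<1$ define

$$v^g(\theta,s):=s\,\mathrm E^g_\theta\sum_{t\ge0}(1-s)^t\,r(X_t,g(X_t)),\qquad X_0=d. \tag{3.1}$$

Then $v^g(\theta,s)\to\mu^g$ as $s\to0$. Let $\succ_{\theta,s}$ be the ranking of $\mathscr G$ by $v^g(\theta,s)$, with ties broken by a fixed enumeration of $\mathscr G$.

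By Cramer's rule, $v^g=sV^g/Q^g$, where $V^g$ and $Q^g:=\det(I-(1-s)P^g)>0$ are polynomials in $(\theta,s)$ of degree at most $2d$. The ranking is therefore determined by the signs of the polynomials

$$f_{gg'}:=V^gQ^{g'}-V^{g'}Q^g,\qquad g,g'\in\mathscr G, \tag{3.2}$$

which have degree at most $4d$.

For each $\theta$ the ranking is constant for small $s$, as in Blackwell [3], but how small depends on $\theta$. The next lemma supplies the uniformity that we need. The idea behind it is the classical one that algebraically dependent quantities cannot all lie on widely separated scales.

**Lemma 3.1.** *There is a sequence $1>s_0>s_1>\cdots\to0$, depending only on $d$ and $k$, such that for every $\theta\in\Theta$ the rankings $\succ_{\theta,s_i}$ and $\succ_{\theta,s_{i+1}}$ differ for at most $2D$ indices $i$.*

**Proof.** For $\theta\in\mathbb R^D$, let $Z(\theta)$ be the set of roots in $(0,1)$ of those polynomials $f_{gg'}(\theta,\cdot)$ that are not identically zero. This set is finite. The set

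$$\{(\theta,z_0,\dots,z_D): z_0,\dots,z_D\in Z(\theta)\}$$

is semialgebraic and has finite fibres over $\mathbb R^D$, so its dimension is at most $D$. Its projection to the coordinates $z\in\mathbb R^{D+1}$ also has dimension at most $D$. The projection therefore lies in the zero set of a nonzero polynomial $F$ (cf. [4], Sections 2.3 and 2.8). Let $\nu\ge1$ bound the degree of $F$.

We claim that, for small enough $s_0$, we have $F(z)\ne0$ whenever

$$0<z_0\le s_0,\qquad 0<z_{l+1}\le z_l^{\nu+1}\quad(0\le l<D). \tag{3.3}$$

Among the monomials of $F$, choose $z^{\mathbf m}$ with the least $m_D$, then the least $m_{D-1}$, and so on. Let $z^{\mathbf m'}$ be another monomial of $F$, and let $l$ be the largest index with $m'_l\ne m_l$. Then $m'_l>m_l$. If $l=0$, then $z^{\mathbf m'}/z^{\mathbf m}\le z_0\le s_0$. If $l\ge1$, then

$$z^{\mathbf m'}/z^{\mathbf m}\le z_l\,z_{l-1}^{-\nu}\le z_{l-1}\le s_0.$$

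For small $s_0$ the term in $z^{\mathbf m}$ thus outweighs all the others together, which proves the claim.

Put $s_{i+1}:=s_i^{\nu+1}$. If the rankings at $s_i$ and $s_{i+1}$ differ, then some $f_{gg'}(\theta,\cdot)$ has different signs in $\{-,0,+\}$ at these two points. Hence $Z(\theta)$ meets $[s_{i+1},s_i]$. Suppose that this happens for $2D+1$ indices. Taking every other one gives indices $i_0,\dots,i_D$ with $i_{l+1}\ge i_l+2$, and corresponding points $z_0,\dots,z_D\in Z(\theta)$. These points satisfy both (3.3) and $F(z)=0$, a contradiction. $\square$

Call any sequence of rankings of the form

$$(\succ_{\theta,z_0},\dots,\succ_{\theta,z_{2D}}),\qquad\theta\in\Theta,\quad z_0,\dots,z_{2D}\in(0,1), \tag{3.4}$$

a *voter*, and let $N$ be the number of distinct voters. By Warren's theorem [17], in the form given in [8], any $m\ge\eta$ real polynomials of degree at most $\Delta$ in $\eta$ variables take at most $(8e\Delta m/\eta)^\eta$ sign vectors in $\{-,0,+\}^m$. Here $m=(2D+1)k^{2d}$, $\eta=3D+1$ and $\Delta=4d$. Therefore

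$$N\le(32e\,d\,k^{2d})^{3D+1}. \tag{3.5}$$

Let $R$ be the least integer with $(3/4)^RN<4^{-D}$. Then

$$R=O(d^3k\log k), \tag{3.6}$$

with an absolute implied constant.

Since ties cannot be confirmed, the scheme must make progress from strict inequalities alone. For this we use the following theorem of Charikar et al. ([6], Theorem 1). A version with a larger constant follows from Jiang, Munagala and Wang [10].

**Committee theorem.** *Given finitely many linear orders on a finite set, with positive rational weights, there is a subset $C$ of at most six elements with the following property. For every element $w$, the orders that place $w$ above all members of $C$ carry less than half of the total weight.*

The theorem is stated in [6] for equal weights, and rational weights are obtained by repeating orders. We call such a set $C$ a *committee*.

### 3.1. The adaptive control scheme

The forcing instances are fixed *a priori* as in [1], but with $p:=6dk$ in place of the number of all laws. *Round* $i\ge1$ consists of $p$ forced cycles followed by

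$$b_i:=\lfloor\exp(i^{1/(1+\delta)})\rfloor \tag{3.7}$$

unforced cycles, where $\delta>0$. *Epoch* $j\ge0$ consists of the $2^j$ rounds $i$ with $2^j\le i<2^{j+1}$. Define

$$B_j:=\sum_{1\le i<2^{j+2R+2}}b_i,\qquad\lambda_j:=\log(2^{j+2}pB_j). \tag{3.8}$$

Thus $B_j$ is the number of unforced cycles up to the end of epoch $j+2R+1$. By (3.7), $2^{-j}\lambda_j\to0$. We may therefore choose a nonincreasing sequence $\alpha_j\in\{s_0,s_1,\dots\}$ that tends to zero so slowly that

$$\varepsilon_j:=\alpha_j^{-1}\big(2^{-j-1}\lambda_j\big)^{1/2}\to0. \tag{3.9}$$

The lists are chosen by a variant of the weighted majority method [12]. Each voter is either removed or has a *pointer* $l\in\{0,\dots,2D\}$. A voter with pointer $l$ has weight $2^{-l}$ and votes with the ranking in position $l$ of (3.4). Initially all voters are present with pointer $0$. A committee $C$ is chosen for them, and the first list consists of the members of $C$ and their neighbours. Let $w_{-1}$ be any member of $C$.

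In each round of epoch $j$, every law of the current list is forced once. Spare forced cycles repeat a listed law, and their records are ignored. The unforced cycles of the epoch use $w_{j-1}$.

At the end of epoch $j$ we use a discounted form of the estimator of [1]. For a record $(r_0,\dots,r_{T-1})$ put

$$Y:=\alpha_j\sum_{t<T}(1-\alpha_j)^tr_t,\qquad W:=1-(1-\alpha_j)^T.$$

For each listed law $g$ let

$$\hat v_j(g):=\sum Y\Big/\sum W, \tag{3.10}$$

where the sums run over its $2^j$ records from this epoch. Let $w_j$ maximize $\hat v_j$ over the list. An *upset* occurs if

$$\hat v_j(w_j)>\hat v_j(g)+2\varepsilon_j\quad\text{for all }g\in C. \tag{3.11}$$

If there is no upset, the voters, the committee and the list are left unchanged. After an upset the following steps are taken.

1. Every voter whose current ranking does not place $w_j$ above all of $C$ advances its pointer by one. A voter whose pointer would exceed $2D$ is removed.
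2. If no voter remains, all voters are restored with pointer $0$. We call this a *reset*.
3. A new committee $C$ is chosen for the current rankings and weights. A new list is issued, consisting of the members of $C$, their neighbours, and $w_j$.

A list has at most $6(1+d(k-1))+1\le p$ laws, as required. Also, $w_j$ always belongs to the list of epoch $j+1$. Hence $M$ counts every law that the scheme ever applies, forced or not. The construction depends only on $d$, $k$ and $\delta$.

**Theorem 3.1.** *For the above scheme and every $\theta\in\Theta$,*

$$\mathrm E_\theta K\le2R+1,\qquad\mathrm E_\theta M\le6dk(2R+1)=O(d^4k^2\log k), \tag{3.12}$$

*and*

$$L_n(\theta)\le6dk\,\max_gc(g)\,(\log n)^{1+\delta}+O(1). \tag{3.13}$$

*The implied constant in* (3.12) *is absolute. The one in* (3.13) *depends on $\theta$ and $\delta$.*

**Proof.** Call epoch $j$ *good* if $|\hat v_j(g)-v^g(\theta,\alpha_j)|\le\varepsilon_j$ for every law $g$ in its list, and *bad* otherwise.

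Condition on the history before the epoch, fix a listed law $g$, and put $v:=v^g(\theta,\alpha_j)$. The records of $g$ in the epoch are i.i.d. Regeneration at state $d$ gives $v=\mathrm EY+(1-\mathrm EW)v$, so $Y-vW$ has mean zero. Since $0\le Y\le W\le1$, it takes values in $[-v,1-v]$. Since $W\ge\alpha_j$,

$$|\hat v_j(g)-v|\le\frac{\big|\sum(Y-vW)\big|}{2^j\alpha_j}.$$

Hoeffding's inequality and a union bound over the list now give

$$\mathrm P_\theta(\text{epoch }j\text{ is bad})\le2p\exp(-2^{j+1}\alpha_j^2\varepsilon_j^2)=\frac{2^{-j-1}}{B_j}. \tag{3.14}$$

In particular, the expected number of bad epochs is at most one.

*The number of laws.* The resets divide the epochs into consecutive *terms*. By the committee theorem, at each upset voters carrying more than half of the total weight are halved in weight or removed. The total weight is thus multiplied by at most $3/4$. It equals $N$ at the start of a term, and it is at least $4^{-D}$ as long as a voter remains. Hence a term contains at most $R$ upsets.

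We next show that every term that ends contains a bad epoch. By Lemma 3.1, the sequence $\succ_{\theta,s_i}$, $i\ge0$, consists of at most $2D+1$ constant blocks. Number the blocks from $0$ and write down their rankings in order, repeating the last one if necessary to obtain $2D+1$ entries. The result is a voter, which we call the true voter. Let $l_j$ be the number of the block to which $\alpha_j$ belongs. The sequence $l_j$ is nondecreasing and bounded by $2D$.

As long as all epochs of a term are good, the pointer of the true voter is at most $l_j$ at the end of epoch $j$. To see this, note that by induction it is at most $l_j$ when the epoch begins. If it is smaller than $l_j$, it advances by at most one. If it equals $l_j$, the true voter votes with $\succ_{\theta,\alpha_j}$. An upset in a good epoch implies, by (3.11), that

$$v^{w_j}(\theta,\alpha_j)>v^g(\theta,\alpha_j)\quad\text{for all }g\in C,$$

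so the pointer does not advance. The true voter is therefore not removed, and the term cannot end.

It follows that the number of terms exceeds the number of bad epochs by at most one. The expected number of upsets is thus at most $2R$. Since $K$ is one more than the number of upsets, and $M\le pK$, this proves (3.12).

*The loss.* Any $2R+1$ consecutive good epochs meet at most two terms, because otherwise they would contain a whole term that ends. They therefore include an epoch without an upset.

If all laws are optimal, (3.13) follows from (2.3). Otherwise, let $\kappa>0$ be the smallest nonzero difference between two of the numbers $\mu^g$. Choose $j_0$ such that

$$\varepsilon_j+\max_g|v^g(\theta,\alpha_j)-\mu^g|<\kappa/4\quad\text{for }j\ge j_0.$$

In a good epoch $j\ge j_0$ we have $|\hat v_j(g)-\mu^g|<\kappa/4$ throughout the list. This has two consequences.

(i) If the list contains an optimal law, then $w_j$ is optimal.

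(ii) If the list contains no optimal law, then an upset occurs. Indeed, take the member of $C$ with the largest average reward. By Lemma 2.1 it has a neighbour $g'$ with $\mu^{g'}\ge\mu^g+\kappa$ for all $g\in C$. This neighbour is listed, so

$$\hat v_j(w_j)\ge\hat v_j(g')>\hat v_j(g)+\kappa/2>\hat v_j(g)+2\varepsilon_j\quad\text{for all }g\in C.$$

Suppose now that $j\ge j_0+2R$ and that epochs $j-2R,\dots,j$ are all good. One of them, say $j'$, has no upset. By (ii) and (i), $w_{j'}$ is optimal. It belongs to the next list, so repeated use of (i) shows that $w_j$ is optimal.

Thus an unforced cycle can use a law that is not optimal only up to epoch $j_0+2R$, or within the $2R+1$ epochs that follow a bad epoch. By (3.8) and (3.14), the expected number of such cycles over the whole horizon is at most

$$B_{j_0}+\sum_{j\ge0}B_j\,\mathrm P_\theta(\text{epoch }j\text{ is bad})\le B_{j_0}+1. \tag{3.15}$$

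Finally, if round $i\ge2$ begins before time $n$, then

$$n>b_{i-1}+p\ge\exp\big((i-1)^{1/(1+\delta)}\big).$$

Hence at most $p\big((\log n)^{1+\delta}+1\big)$ forced cycles begin before time $n$. Together with (3.15) and (2.3), this gives (3.13). $\square$

The order of loss obtained in [1] with all $k^d$ laws is therefore attained with polynomially many, for every irreducible chain.

## 4. Conclusions

For forcing schemes that judge stationary laws by their rewards alone, we have shown that: (i) a list fixed *a priori* can be shorter than that of [1] by at most a factor $k$; (ii) any fixed number of revisions leaves the number of laws exponential in $d$; and (iii) with revisions made *on-line*, polynomially many laws suffice in expectation, whatever the mixing times and the gaps. Choosing in advance *when* to force costs only a factor $(\log n)^\delta$ in the order of the loss. Choosing in advance *what* to force costs an exponential factor in the number of laws.

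These results have some limits. Theorem 2.1 concerns deterministic laws held fixed over a cycle, as in [1]. The scheme of Section 3 maintains exponentially many voters, and the additive constant in (3.13) is very large, so we claim neither computational efficiency nor good performance over short horizons. The least possible expected number of laws lies between the orders $dk$ and $d^4k^2\log k$, and we have not determined it.
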